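# Limits of Non-conservative LMI Design for Robust Tracking with Noisy Historical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Turan, Guo and Ferrari-Trecate described the worst-case cost of data-driven tracking exactly by a linear matrix inequality (LMI), assuming that only the recent outputs are noisy. We show that this description does not extend to noisy historical outputs, even under a single energy bound on all the noise. Consider any stable single-input single-output plant of known order $n\ge1$, a long experiment with white input, a small noise bound exceeding the actual noise power, and a long horizon. Then there is a reference for which the convex set of inputs and guaranteed costs is not a projection of any LMI, of any size and with any auxiliary variables. The proof constructs a singularity of the worst-case cost that survives perturbations and is incompatible with LMI representations.

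**Keywords:** data-driven control, robust control, reference tracking, linear matrix inequalities, spectrahedral shadows.

## 1. Introduction

Behavioral system theory allows controllers to be computed from recorded trajectories (Willems et al., 2005; Markovsky and Rapisarda, 2008). A *historical* trajectory fixes the dynamics, and a *recent* one fixes the initial condition. Xu et al. (2021a) assume that the former is exact and that the output noise in the latter obeys one quadratic bound. Using the S-lemma, they express the condition "the input $u$ guarantees the tracking cost $\gamma$" as an LMI in $u$, $\gamma$ and one multiplier. Input constraints can then be added without losing exactness (Xu et al., 2021b). They leave noisy historical data to future work.

Existing methods for such data change the problem or approximate it. Huang et al. (2021) obtain a semidefinite program for Hankel-structured perturbations, but for a penalized surrogate of the tracking cost. The exact conditions of van Waarde et al. (2022) concern quadratic stabilization with noise added to the difference equation. For measurement noise, Miller et al. (2022, 2024) use sum-of-squares hierarchies.

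On the negative side, Scheiderer (2018) found the first convex semialgebraic sets without LMI representations. Further examples are due to Fawzi (2021) and to Bodirsky et al. (2022). These results concern sets such as cones of nonnegative polynomials and their duals, and do not settle the tracking problem. Lee (2026) gives topological obstructions to LMI reformulations in control, which cannot apply to convex sets.

We prove that an exact LMI description, valid for all references, is impossible when the historical outputs are noisy. The result has three features:

1. It holds for *every* stable minimal single-input single-output (SISO) plant of positive order, given a long white experiment, a long horizon, and a small noise bound exceeding the actual noise power.
2. It needs only one quadratic noise bound, so it does not stem from the failure of the S-lemma for several constraints.
3. It excludes LMIs of every size and uses no complexity assumption.

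The proof relies on the criterion of Bodirsky et al. (2022) and the factorization of Gouveia et al. (2013). It also borrows the rescaling idea of Scheiderer (2018) and the unfolding technique of singularity theory (Arnold et al., 1985).

Section 2 recalls facts on LMI representations, and Section 3 states the problem. Section 4 proves the main result, Theorem 14. Section 5 concludes.

**Notation:** $|\cdot|$ is a Euclidean norm, and $\|\cdot\|$ is the $\ell_2$ norm of a sequence or of an impulse response. $Gu$ is the response of $G$ to $u$ from rest. Functions converge *smoothly* if they converge uniformly together with all derivatives, and neighborhoods of functions refer to this topology. For a linear space $U$ of real functions, $\Sigma U^2$ is the cone of sums of squares of its elements.

## 2. Preliminaries on LMI Representations

**Definition 1.** A set $\mathcal K$ has an *LMI representation of size $k$* if $\mathcal K=\{\xi:\exists\zeta,\ \mathcal A(\xi,\zeta)\succeq0\}$ for an affine map $\mathcal A$ into the symmetric $k\times k$ matrices.

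If $U$ has a basis $\phi=(\phi_1,\dots,\phi_N)$, then $\Sigma U^2=\{\phi^\top Z\phi:Z\succeq0\}$. Hence $N$ squares always suffice. Moreover, $\Sigma U^2$ is closed under pointwise limits, because the values at $N$ suitable points bound $Z$.

**Lemma 2** (Gouveia et al., 2013). *Let $\mathcal K\neq\emptyset$ have an LMI representation of size $k$, and let $\mathcal L$ be the set of affine functions that are nonnegative on $\mathcal K$. There is a space $U$ of functions on $\mathcal L$, with $\dim U\le k^2+1$, such that $\ell\mapsto\ell(\xi)$ lies in $\Sigma U^2$ for every $\xi\in\mathcal K$.*

*Proof.* Restrict $\mathcal A$ to the affine hull of its feasible set, and compress it to its range at a relative interior point. The LMI becomes strictly feasible. By duality, each $\ell\in\mathcal L$ has $Z_\ell\succeq0$ and $c_\ell\ge0$ such that, at feasible points,
$$\ell(\xi)=\operatorname{tr}(Z_\ell\mathcal A(\xi,\zeta))+c_\ell=\|Z_\ell^{1/2}\mathcal A(\xi,\zeta)^{1/2}\|_F^2+c_\ell .$$
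Let $U$ be spanned by $\sqrt{c_\ell}$ and the entries of $Z_\ell^{1/2}$. ∎

**Lemma 3** (Bodirsky et al., 2022, Theorem 3.15, for two variables). *Fix a finite set of monomials in $\sigma,\tau$. The cone of nonnegative polynomials in their span has an LMI representation if and only if there is an integer $d\ge1$ such that $f(\sigma^d,\tau^d)$ is a sum of squares of polynomials for every $f$ in the cone.*

## 3. Problem Formulation

We consider SISO systems
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_k\in\mathbb R^n,\quad n\ge1. \tag{1}$$
The true plant $G_0$ is minimal and Schur stable, and the designer knows $n$. The historical data $(\bar u,\bar y)$ are the first $T_d$ samples of the following experiment.

**Assumption 4.** We have $\bar y=y^0+w^0$, where $y^0$ is the response of $G_0$ to $\bar u$ from some initial state. The sequences $\bar u$ and $w^0$ are bounded. For each integer $j$, as $T\to\infty$,
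$$\frac1T\sum_{k=0}^{T-1}\bar u_k\bar u_{k+j}\to\mathbf 1_{j=0},\qquad \frac1T\sum_{k=0}^{T-1}w^0_k\bar u_{k+j}\to0,\qquad \frac1T\sum_{k=0}^{T-1}(w^0_k)^2\to\epsilon_*,$$
where samples with negative index are zero.

This holds almost surely for independent, bounded, zero-mean i.i.d. input and noise with unit input variance. The case $\epsilon_*=0$ is allowed.

The recent data $(u_{\rm ini},y_{\rm ini})$ are arbitrary, of fixed length $T_{\rm ini}\ge n$. Call a noise pair $(\bar w,w)$, together with a system (1), *feasible* if both $(\bar u,\bar y-\bar w)$ and $(u_{\rm ini},y_{\rm ini}-w)$ are trajectories of that system and
$$|\bar w|^2+|w|^2\le\epsilon T_d. \tag{2}$$
The system need not be stable or minimal. An input $u\in\mathbb R^{T_e}$ continues the recent trajectory with a unique output $y\in\mathbb R^{T_e}$. Let $r\in\mathbb R^{T_e}$ be a reference, and let $Q>0$ and $R\ge0$.

**Problem P2:** Minimize over $u$ the worst-case cost
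$$J(u)=\sup\{Q|y-r|^2+R|u|^2:\ \text{feasible noises and systems}\}.$$

If the historical data are exact and persistently exciting, and $\bar w$ is fixed to zero, this is Problem P1 of Xu et al. (2021a) with their energy bound. In that case, their LMI represents the set
$$\mathcal K=\{(u,\gamma):J(u)\le\gamma\}.$$
For P2, the set $\mathcal K$ is still closed, convex and semialgebraic. We ask whether it still has an LMI representation, whose coefficients may depend arbitrarily on the problem data.

## 4. Limits of Robust Controller Design

Subsection 4.1 writes $J$ as a maximum over a sphere. Subsection 4.2 identifies a degenerate type of maximum, called a cusp, that excludes LMI representations. Subsection 4.3 shows that cusps persist under perturbations. Subsection 4.4 constructs the required tracking costs, and Subsection 4.5 combines these steps.

### 4.1. Feasible Noise Parameterization

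Write the transfer function of (1) as $G_\theta=b/a=\sum_{k\ge0}h_kz^{-k}$, where $a$ is the monic characteristic polynomial and $\deg b\le n$. The vector $\theta\in\mathbb R^{2n+1}$ collects their coefficients. The true plant $G_0=b_0/a_0$ corresponds to $\theta_0$. Set $E(\theta)=\|G_\theta-G_0\|^2$.

The derivative of $G_\theta$ at $\theta_0$ in the direction $v=(\dot a,\dot b)$ is
$$\dot G_v=N_v/a_0^2,\qquad N_v=a_0\dot b-b_0\dot a.$$
Since $a_0$ and $b_0$ are coprime, $v\mapsto N_v$ is an isomorphism onto the real polynomials of degree at most $2n$. We give the directions the Euclidean norm $|v|=\|\dot G_v\|$. By the Morse lemma, there is a chart on a ball $|v|\le\varrho$ with
$$\theta(v)=\theta_0+v+O(|v|^2),\qquad E(\theta(v))=|v|^2. \tag{3}$$

Let $\mathcal D$ be a union of disjoint closed discs of equal radius, centered at the distinct poles of $G_0$. Choose them inside the open unit disc and free of zeros of $b_0$. Take $\varrho$ so small that all systems in the image $\mathcal B$ of the chart are minimal, with poles in the interior of $\mathcal D$. The $h_k$ and their derivatives then decay geometrically, uniformly on $\mathcal B$. Finally, let
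$$M=\{m=(v,x)\in\mathbb R^{2n+1}\times\mathbb R^n:|v|^2+|x|^2=1\}.$$

**Lemma 5.** *There is $\epsilon_1>0$, depending only on $G_0$, with the following property. Let Assumption 4 hold, let $\epsilon_*<\epsilon\le\epsilon_1$, and put $\mu=\sqrt{\epsilon-\epsilon_*}$. For all large $T_d$ and every $T_e$,*
$$J(u)=\max_{m\in M}F(m,u),\qquad F(m,u)=Q|G_{\theta_{T_d}(m)}u+y_{\rm free}(m)-r|^2+R|u|^2. \tag{4}$$
*Here $\theta_{T_d}:M\to\mathcal B$ and $y_{\rm free}:M\to\mathbb R^{T_e}$ are smooth and independent of $u,r,Q,R$. The map $\theta_{T_d}$ is also independent of $T_e$, and $\theta_{T_d}(v,x)\to\theta(\mu v)$ smoothly as $T_d\to\infty$.*

*Proof.* Let $\kappa\in\mathbb R^{2n+2}$ list all coefficients of $(a,b)$ for a feasible system. With $z$ acting as the shift, $a(\bar y-\bar w)=b\bar u$. Hence, for large $T_d$,
$$T_d^{-1}|ay^0-b\bar u|^2=T_d^{-1}|a(\bar w-w^0)|^2\le4(n+1)\epsilon|\kappa|^2.$$
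The left side is a quadratic form in $\kappa$ that converges to $\|aG_0-b\|^2$. The kernel of the limit is the line through the true vector $\kappa_0$. Both $a$ and $a_0$ are monic, so $|\kappa-\kappa_0|\le c\sqrt\epsilon\,|\kappa|$, with $c$ depending only on $G_0$. For a small enough $\epsilon_1\le\varrho^2/4$, all feasible systems therefore lie in $\mathcal B$.

For $\theta\in\mathcal B$, minimize the left side of (2) over the historical initial state, which does not affect $y$. Completing the square in the recent initial state turns (2) into
$$e_{T_d}(\theta)+\mu^2|x|^2\le\epsilon. \tag{5}$$
Here $T_de_{T_d}$ is the least-squares residual over both initial states. The vector $x$ is an invertible affine function of the recent initial state, with coefficients smooth in $\theta$.

The signals are bounded and the free responses decay geometrically. Thus the historical initial state and the recent data contribute $O(1/T_d)$ to $e_{T_d}$ and to each of its derivatives. Assumption 4 and dominated convergence give $e_{T_d}\to E+\epsilon_*$ smoothly on $\mathcal B$.

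The cost is convex in $x$, so its maximum is attained with equality in (5). Substitute $\theta=\theta(\mu v)$. By (3), the equation of this level set tends smoothly to $|v|^2+|x|^2=1$. The level set is therefore a radial graph over $M$ that tends smoothly to $M$. This graph defines $\theta_{T_d}$ and the free response $y_{\rm free}$. ∎

### 4.2. An Obstruction to LMI Representations

Let $\mathcal P$ be the cone of polynomials that are nonnegative on $\mathbb R^2$ and have the form
$$\alpha\tau^4+\tau p(\sigma)+q(\sigma),\qquad\deg p\le4,\quad\deg q\le6.$$

**Lemma 6.** *The cone $\mathcal P$ has no LMI representation.*

*Proof.* Consider
$$f=\tau^4+(\sigma^2-1)^2(\sigma^2+1-\tau).$$
It is nonnegative if $\tau\le\sigma^2+1$. Otherwise, $(\sigma^2-1)^2\tau\le\tau^3\le\tau^4$. Thus $f\in\mathcal P$.

Suppose that $\mathcal P$ has a representation, and take $d$ from Lemma 3. Apply that lemma to $f((\sigma-1)/(d\delta),\tau)\in\mathcal P$, replace $\sigma$ by $1+\delta\sigma$, and let $\delta\to0$. Sums of squares of bounded degree form a closed cone, so
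$$f(\sigma,\tau^d)=\Big|\sum_j\tau^jg_j(\sigma)\Big|^2$$
for some vector polynomials $g_j$.

Give $\sigma$ weight $2d$ and $\tau$ weight $3$. The left side has weight $12d$, and leading terms of squares cannot cancel. Hence $3j+2d\deg g_j\le6d$ whenever $g_j\ne0$. In particular, $j\le2d$, and $g_{2d}$ is a constant unit vector.

Since $f(\pm1,\tau^d)=\tau^{4d}$, every $g_j$ with $j<2d$ vanishes at $\pm1$. If it is nonzero, its degree is at least two, and so $j\le2d/3$. The vector being squared is therefore $\tau^{2d}g_{2d}+(\sigma^2-1)\tilde g$, with $\deg_\tau\tilde g\le2d/3$. This gives
$$(\sigma^2-1)^2(\sigma^2+1-\tau^d-|\tilde g|^2)=2\tau^{2d}(\sigma^2-1)g_{2d}^\top\tilde g.$$
The left side has degree less than $2d$ in $\tau$, so both sides vanish. Then $|\tilde g|^2=\sigma^2+1-\tau^d$, which is impossible for large $\tau$. ∎

From now on, the monomial $s^it^l$ has *weight* $i+6l$, and $O_j$ denotes $O((|s|+|t|^{1/6})^j)$.

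**Definition 7.** Let $S$ be a smooth function on $M$, and let $V$ be a linear space of smooth functions on $M$. The pair $(S,V)$ is a *cusp* if $S>0$ except at one point $m_0$, and the following hold in a chart $(s,t,\eta)$ centered at $m_0$, with $s,t$ scalar.

- **(C1)** For some positive $\alpha_0,\alpha_1,\alpha_2,c$,
$$S(s,t,0)=\alpha_0t^4+\alpha_1t^2s^{12}+\alpha_2s^{24}+O_{25},\qquad S(s,t,\eta)\ge S(s,t,0)+c|\eta|^2.$$
- **(C2)** Every monomial of weight less than $12$ equals $\phi(s,t,0)+O_{12}$ for some $\phi\in V$.

**Lemma 8.** *Let $F$ be as in (4). Suppose that, for some $(u_0,\gamma_0)$,*
$$S=\gamma_0-F(\cdot,u_0)\quad\text{and}\quad V=\operatorname{span}\{1,\partial_{u_i}F(\cdot,u_0)\}$$
*form a cusp. Then for every $k$ there is $\Delta>0$ such that no set $\mathcal K'$ with $\mathcal K+(0,\Delta)\subseteq\mathcal K'\subseteq\mathcal K$ has an LMI representation of size $k$.*

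*Proof.* Suppose otherwise. For $\delta=1,\frac12,\frac13,\dots$, choose $\mathcal K_\delta$ with a representation of size $k$ and $\mathcal K+(0,\delta^{22})\subseteq\mathcal K_\delta\subseteq\mathcal K$. By convexity of $F$ in $u$, the affine functions
$$\ell_m(u,\gamma)=\gamma-F(m,u_0)-\partial_uF(m,u_0)(u-u_0)$$
are nonnegative on $\mathcal K_\delta$. Rescale $t$ so that $\alpha_0=1$.

Fix $f=\tau^4+\tau p+q$ such that $f-2\kappa\tau^4\in\mathcal P$ for some $\kappa>0$. Positive multiples of such $f$ are dense in $\mathcal P$. The polynomial
$$\pi_\delta(s,t)=\delta^{15}t\,p(s/\delta)+\delta^{20}q(s/\delta)$$
has coefficients $O(\delta^{11})$ and monomials of weight at most $10$. By (C1), $t^2+s^{12}+|\eta|=O(\sqrt S)$. Hence (C2) provides $(u_\delta,\gamma_\delta)=O(\delta^{11})$ such that, near $m_0$,
$$\ell_m(u_0+u_\delta,\gamma_0+\gamma_\delta)=S+\pi_\delta+O(\delta^{11}\sqrt S). \tag{6}$$

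The error term is bounded in magnitude by $\kappa S+O(\delta^{22})$. On a neighborhood of $m_0$ independent of $\delta$, we have $S\ge(1-\kappa)t^4$. There, (6) is at least
$$(1-2\kappa)t^4+\pi_\delta-O(\delta^{22})\ge-O(\delta^{22}),$$
because the first two terms equal $\delta^{20}(f-2\kappa\tau^4)$ evaluated at $(s/\delta,t/\delta^5)$. Outside this neighborhood, the left side of (6) is positive for small $\delta$. The error in linearizing $F$ is $O(|u_\delta|^2)=O(\delta^{22})$. Consequently, for small $\delta$,
$$\xi_\delta=(u_0+u_\delta,\ \gamma_0+\gamma_\delta+\delta^{21})\in\mathcal K_\delta .$$

Let $m_\delta(\sigma,\tau)$ be the point with coordinates $(\delta\sigma,\delta^5\tau,0)$, or $m_0$ if these lie outside the chart. By (C1), $\delta^{-20}S(m_\delta(\sigma,\tau))\to\tau^4$. Thus (6) gives
$$\delta^{-20}\ell_{m_\delta(\sigma,\tau)}(\xi_\delta)\to f(\sigma,\tau)\qquad\text{for all }(\sigma,\tau)\in\mathbb R^2. \tag{7}$$
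By Lemma 2, the left side is a sum of $k^2+1$ squares from a space $U_\delta$ of functions on $\mathbb R^2$. This space has dimension at most $k^2+1$ and does not depend on $f$.

Fix a free ultrafilter on the values of $\delta$. Let $U$ consist of the pointwise ultralimits of pointwise bounded sequences $\phi_\delta\in U_\delta$. Then $\dim U\le k^2+1$, since all evaluation determinants of order $k^2+2$ vanish. The functions being squared in (7) are pointwise bounded, so $f\in\Sigma U^2$. By closedness, $\mathcal P\subseteq\Sigma U^2$.

Thus $\mathcal P$ consists exactly of the polynomials of the prescribed form that equal $\phi^\top Z\phi$ for some $Z\succeq0$, where $\phi$ is a basis of $U$. This equality is a linear condition on $Z$ and the coefficients. We obtain an LMI representation of $\mathcal P$, contradicting Lemma 6. ∎

### 4.3. Persistence of the Obstruction

Fix distinct points $z_1,\dots,z_{n-1}$ on the open upper unit semicircle, and set
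$$P(v)=(\dot G_v(z_l))_{l=1}^{n-1}\in\mathbb C^{n-1}\cong\mathbb R^{2n-2},\qquad\eta=(x,P(v)).$$
The kernel of $P$ is given by
$$N_v=q(z)\prod_l(z-z_l)(z-\bar z_l),\qquad q\text{ real},\quad\deg q\le2. \tag{8}$$
Hence $P$ is onto, and $M_0=M\cap\{\eta=0\}$ is a two-dimensional sphere.

Let $\mathcal J$ be the span of the monomials of weight at most $24$ other than $t^4$. Let $\Pi$ extract the part of a Taylor series that lies in $\mathcal J$.

**Definition 9.** A smooth function $f(m,\xi)$ on $M\times\{\xi\in\mathbb R^N:|\xi|\le1\}$ is a *template* if the following hold.

- The function $f_0=f(\cdot,0)|_{M_0}$ is positive except at one point.
- In a chart $(s,t)$ of $M_0$ centered there, $f_0=(t^2+s^{12})^2+O_{25}$.
- The images under $\Pi$ of the functions $\partial_{\xi_j}f(\cdot,0)|_{M_0}$ and $s^i\partial_tf_0$, $0\le i\le6$, span $\mathcal J$.

**Lemma 10.** *For every template $f$ there are $\Lambda>0$ and an open neighborhood $\mathcal U$ of $f$ with the following property. Let $S=\eta^\top W\eta+\tilde f$, with $W\succeq\Lambda I$ and $\tilde f\in\mathcal U$. Then, for some $\xi^*$, the function $S(\cdot,\xi^*)$ and the span of the $\partial_{\xi_i}S(\cdot,\xi^*)$ form a cusp.*

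*Proof.* It suffices to prove the conclusion for large $j$ along any sequences $f_j\to f$ and $W_j\succ0$ with $W_j^{-1}\to0$. Identify a fixed tube around $M_0$ with the product of $M_0$ and a ball in $\eta$. For large $j$, the function $S_j=\eta^\top W_j\eta+f_j$ is positive outside the tube and uniformly strongly convex in $\eta$ inside it.

Its minimizer $\eta_j$, a function on $M_0\times\{|\xi|\le1\}$, solves the contraction equation
$$\eta_j=-\tfrac12W_j^{-1}\partial_\eta f_j.$$
Differentiating this equation shows that $\eta_j\to0$ smoothly. The same holds for $\eta_j^\top W_j\eta_j=-\frac12\eta_j^\top\partial_\eta f_j$. The minimum value $\varphi_j$ therefore converges smoothly to $f|_{M_0}$.

For polynomials $p$ of degree at most six, consider the maps
$$(\xi,p)\mapsto\Pi\big[\varphi_j(s,t+p(s),\xi)\big].$$
At $(0,0)$, their limit has the value $2t^2s^{12}+s^{24}$ and a surjective derivative. By the inverse function theorem, the $j$th map attains this value at some $(\xi_j,p_j)\to0$. Hence
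$$\varphi_j(s,t+p_j(s),\xi_j)=\alpha_jt^4+2t^2s^{12}+s^{24}+O_{25},\qquad\alpha_j\to1,$$
with a remainder bound uniform in $j$. This function is positive on a fixed punctured neighborhood of the origin. On the rest of $M_0$, positivity follows from uniform convergence to $f_0$.

Thus (C1) holds in the chart $(s,\,t-p_j(s),\,\eta-\eta_j)$. Since $s^i\partial_tf_0=O_{18}$, the functions $\partial_{\xi_i}f(\cdot,0)$ alone satisfy (C2). This is a full-rank condition on Taylor coefficients, so it persists for large $j$. ∎

### 4.4. Construction of the Tracking Cost

Fix a pole $\lambda$ of $G_0$. With $1/0=\infty$, define the linear functionals
$$X(v)=\dot a(\lambda)=-N_v(\lambda)/b_0(\lambda),\qquad H(v)=\dot G_v(1/\lambda).$$

**Lemma 11.** *There is a template of the form*
$$f=\operatorname{Re}p_1(X)+\operatorname{Re}\big(Hp_2(X)\big)+\begin{cases}\big(cN_v'(\lambda)-p_3(X)\big)^2,&\lambda\in\mathbb R,\\ \big(\operatorname{Im}p_3(X)\big)^2,&\lambda\notin\mathbb R.\end{cases} \tag{9}$$
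*Here $c$ is a real constant. The polynomials $p_i$ depend affinely on $\xi$ and are real when $\lambda$ is real.*

*Proof.* In each case we choose orthonormal coordinates $(v_1,v_2,v_3)$ on $\ker P$. We then construct a function $g$ on $M_0$ that is even in $v_2$, is positive except at $(0,0,1)$, and there satisfies
$$g=t^2+s^{12}+O_{13}, \tag{10}$$
where $s$ and $t$ are multiples of $v_1$ and $v_2$. The template will have $f_0=g^2$.

*Real pole.* If $X$ and $N_v'(\lambda)$ vanish at a nonzero $v\in\ker P$, then $q$ in (8) is a multiple of $(z-\lambda)^2$, and so $H(v)\ne0$. The three functionals are thus independent on $\ker P$. By Gram–Schmidt, take $v_1$ to be a multiple of $X$ and $v_3$ a combination of $X$ and $N_v'(\lambda)$. These formulas define $v_1$ and $v_3$ for all $v$. On $\ker P$, the $v_2$-coefficient of $H$ is nonzero.

Let $p_0$ be the Taylor polynomial of degree ten of $\sqrt{1-v_1^2}$. All omitted even coefficients are negative. Hence $g=p_0(v_1)-v_3$ has the required properties. Set
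$$f=(g+q_3(v_1))^2+q_1(v_1)+Hq_2(v_1),$$
where $\xi$ lists the coefficients of real polynomials $q_i$ of degree at most $24$.

*Non-real pole.* By (8), $X$ maps $\ker P$ onto $\mathbb C$. Its kernel corresponds to $q=(z-\lambda)(z-\bar\lambda)$, where $H\ne0$. Take the $v_2$-axis along this kernel. Then $X$ identifies the disc $v_1^2+v_3^2\le1$ with a filled ellipse in $\mathbb C$.

Let $g$ be harmonic in $X$ on this ellipse, with boundary values $(1-v_3)^6$. It is classical that
$$g=(1-v_3)^6+(1-v_1^2-v_3^2)\,\kappa(v_1,v_3)$$
for a polynomial $\kappa$. Indeed, the map sending $\kappa$ to the Laplacian of the last term is injective by the maximum principle. It is therefore bijective on polynomials of degree at most four.

The maximum principle gives $g>0$ except at $(v_1,v_3)=(0,1)$, and Hopf's boundary lemma gives $\kappa(0,1)>0$. On $M_0$ we have $g=(1-v_3)^6+v_2^2\kappa$, which yields (10).

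Write $g=\operatorname{Im}\omega$, where $\omega$ is a complex polynomial in $X$ vanishing at the zero of $g$. Its derivative there is nonzero, because $\kappa(0,1)\ne0$. Thus $\omega=c's+O_2$ on $M_0$ with $c'\neq0$, and $c'$ is real by (10). Set
$$f=(\operatorname{Im}\omega)^2+\operatorname{Re}q_1(\omega)+\operatorname{Re}\big(Hq_2(\omega)\big),$$
where $\xi$ lists the real and imaginary parts of the coefficients of complex polynomials $q_i$ of degree at most $24$.

*Spanning condition.* The span in Definition 9 contains the following functions. In the table, $c''$ is the $v_2$-coefficient of $H$, and the last column omits nonzero constant factors.

| Real pole | Non-real pole | Range | Lowest-weight term |
|---|---|---|---|
| $v_1^i$ | $\operatorname{Re}\omega^i$ | $0\le i\le24$ | $s^i$ |
| $gv_1^i$ | $\operatorname{Im}\omega^{i+1}$ | $0\le i\le12$ | $s^i(t^2+s^{12})$ |
| $Hv_1^i$ | $\operatorname{Re}(H\omega^i/c'')$ | $0\le i\le18$ | $s^it$, in the part odd in $t$ |
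| $s^i\partial_tf_0$ | $s^i\partial_tf_0$ | $0\le i\le6$ | $s^it(t^2+s^{12})$ |

The last column is a basis of $\mathcal J$. The functions in the first two rows are even in $t$, and by triangularity in the weight their images span the even part of $\mathcal J$. The last two rows span the quotient by that part, for the same reason. ∎

We next approximate (9) by quantities that occur in tracking costs. Let $\rho_k=\sum_jh_jh_{j+k}$, and let $\mathcal S$ be the real span of the functions $1$, $h_k$ and $\rho_k$ on $\mathcal B$, for $k\ge0$. For a real polynomial $\pi=\sum_k\pi_kz^k$, define
$$\mathcal T_\pi(\theta)=\sum_{j\ge0}\Big(\sum_k\pi_kh_{j+k+1}\Big)^2.$$
This is the output energy that the input $u_{T_e-1-k}=\pi_k$ produces after the horizon has ended.

**Lemma 12.** *Let $f$ be as in (9), let $\mathcal U$ be a neighborhood of $f$, and let $\Lambda>0$. For every sufficiently small $\mu>0$, there are $\psi_\xi\in\mathcal S$ and real polynomials $\pi_\xi$, both affine in $\xi$, such that*
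$$(\psi_\xi+\mathcal T_{\pi_\xi})(\theta(\mu v))-\Lambda|P(v)|^2\in\mathcal U.$$

*Proof.* Write $G=G_\theta$. For $\Gamma$ holomorphic near $\mathcal D$, put $\langle\Gamma,G\rangle=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}\Gamma G\,dz$. Then
$$h_{j+1}=\langle z^j,G\rangle,\qquad\rho_{j+1}=\langle z^jG(1/z),G\rangle,\qquad\mathcal T_\pi=\sum_j\langle z^j\pi,G\rangle^2.$$
Call $\Gamma$ symmetric if $\Gamma(\bar z)=\overline{\Gamma(z)}$. The last formula defines $\mathcal T_\Gamma$ for symmetric $\Gamma$.

By Runge's theorem, $\Gamma$ is a uniform limit on $\mathcal D$ of polynomials, which can be taken real if $\Gamma$ is symmetric. Hence the smooth closure $\overline{\mathcal S}$ contains $\operatorname{Re}\langle\Gamma,G\rangle$ and $\operatorname{Re}\langle\Gamma G(1/z),G\rangle$. Likewise, $\mathcal T_\Gamma$ is a smooth limit of functions $\mathcal T_\pi$.

These approximations can be made after fixing $\mu$. It therefore suffices to obtain $f+\Lambda|P|^2$ as a smooth limit, for $\mu\to0$, of functions $(\psi+\mathcal T_\Gamma)(\theta(\mu v))$. Here $\psi\in\overline{\mathcal S}$ and the symmetric $\Gamma$ may depend on $\mu$, and must be affine in $\xi$.

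*The term $|P|^2$.* Fourier expansion shows that $|G(z_l)-G_0(z_l)|^2\in\overline{\mathcal S}$. Dividing by $\mu^2$ and summing over $l$ gives $|P|^2$ in the limit.

*The first two terms of (9).* Let $d$ be the multiplicity of $\lambda$. For a polynomial $p$, define
$$\Gamma_p(z)=p\big(-a_0(z)/\mu\big)\frac{a_0'(z)}{d\,b_0(z)}$$
on the disc around $\lambda$, and $\Gamma_p=0$ on the other discs. Write $\theta(\mu v)=\theta_0+\mu(\hat a,\hat b)$, so that $(\hat a,\hat b)\to v$ smoothly.

Shrink the contour to the curve $|a_0(z)|=C\mu$ around $\lambda$, where the constant $C$ exceeds $2\sup_{\mathcal D}|\hat a|$ for all $|v|\le1$ and small $\mu$. No pole of $G$ is crossed. The variable $\zeta=a_0(z)/\mu$ runs $d$ times around $|\zeta|=C$, while $z\to\lambda$ uniformly. For holomorphic $\phi$, we obtain
$$\langle\phi\Gamma_p,G\rangle=\frac1{2\pi\mathrm i\,d}\oint\phi(z)\Big(1+\mu\frac{\hat b(z)}{b_0(z)}\Big)\frac{p(-\zeta)}{\zeta+\hat a(z)}\,d\zeta\ \longrightarrow\ \phi(\lambda)p(X). \tag{11}$$
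The convergence is smooth in $v$, because this holds for the integrand. Taking $\phi=1$ gives $p(X)$. The same computation with $\phi=(G-G_0)(1/z)/\mu$, which tends to $\dot G_v(1/z)$, gives $Hp(X)$. In both cases the real part of the left side belongs to $\overline{\mathcal S}$.

*The square in (9).* We use (11) with $\phi=z^j$. Limits can be summed over $j$, since $z^j$ decays geometrically on $\mathcal D$.

If $\lambda$ is not real, take $\Gamma(z)=\Gamma_p(z)+\overline{\Gamma_p(\bar z)}$. Then
$$\mathcal T_\Gamma\to\frac{2|p(X)|^2}{1-|\lambda|^2}+2\operatorname{Re}\frac{p(X)^2}{1-\lambda^2}.$$
We have $(\operatorname{Im}p_3)^2=(|p_3|^2-\operatorname{Re}p_3^2)/2$, and $p_3=\omega$ is independent of $\xi$. Taking $p$ proportional to $p_3$ gives the square, up to the real part of a polynomial in $X$.

If $\lambda$ is real, let $\Gamma^\circ=c_0a_0^2/(z-\lambda)^2$ and $\Gamma=\Gamma^\circ/\mu-\Gamma_p$, with real $c_0$ and $p$. The function
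$$\sum_j\big(\langle z^j\Gamma,G\rangle-\langle z^j\Gamma^\circ,G_0\rangle/\mu\big)^2$$
equals $\mathcal T_\Gamma$ plus an element of $\overline{\mathcal S}$ that is affine in $p$. Its limit is
$$\sum_j\big(c_0(z^jN_v)'(\lambda)-\lambda^jp(X)\big)^2=\frac{\big(c_0N_v'(\lambda)-p(X)+c_1X\big)^2}{1-\lambda^2}+c_2X^2.$$
Here we completed the square using $N_v(\lambda)=-b_0(\lambda)X$, and $c_1,c_2$ do not depend on $p$. Suitable $c_0$ and $p$ give the square in (9), up to $c_2X^2$.

In both cases the remaining polynomial term is removed using (11). ∎

**Lemma 13.** *Let $\psi_\xi\in\mathcal S$ and the real polynomials $\pi_\xi$ be affine in $\xi$. There is a smooth function $\chi(\theta,\xi)$ with the following property. For every $\beta>0$ and all large $T_e$, there are a reference $r$ independent of $\xi$ and smooth maps $u(\xi)$, $\gamma(\xi)$ such that*
$$\gamma(\xi)-|G_\theta u(\xi)-r|^2\ \to\ -2\beta^2E+\psi_\xi+\mathcal T_{\pi_\xi}-\beta^{-2}\chi \tag{12}$$
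*smoothly on $\mathcal B\times\{|\xi|\le1\}$ as $T_e\to\infty$.*

*Proof.* Let $e_k$ be the unit pulse at time $k$, and let $h^0$ be the impulse response of $G_0$. Let $c,c'$ be sequences supported on $\{0,\dots,L\}$. Consider the following input-reference pairs and their tracking errors over an infinite horizon.

| Input | Reference | Squared tracking error |
|---|---|---|
| $\beta e_0$ | $2\beta h^0$ | $\beta^2\Vert G-2G_0\Vert^2$ |
| $\beta e_0+c/\beta$ | $0$ | $\beta^2\Vert G\Vert^2+2\sum_kc_k\rho_k+\beta^{-2}\Vert Gc\Vert^2$ |
| $c'/\beta$ | $\beta e_L$ | $\beta^2-2\sum_kc'_{L-k}h_k+\beta^{-2}\Vert Gc'\Vert^2$ |

Truncate these pairs to length $\lfloor T_e/4\rfloor$ and concatenate them. In the rest of the horizon, use zero reference and the input $u_{T_e-1-k}=(\pi_\xi)_k$. By itself, this last input contributes
$$\sum_{i,k}(\pi_\xi)_i(\pi_\xi)_k\rho_{|i-k|}-\mathcal T_{\pi_\xi}$$
within the horizon. By geometric decay, the truncation errors and the interactions between the four parts tend smoothly to zero.

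The terms of order $\beta^2$ add up to $2\beta^2E$ plus a constant. For large enough $L$, choose $c$ and $c'$, polynomial in $\xi$ and independent of $\beta$, to match the coefficients of all $\rho_k$ and $h_k$ in (12). Choose $\gamma(\xi)$ to match the constant. Then (12) holds with $\chi=\|Gc\|^2+\|Gc'\|^2$. ∎

### 4.5. Main Result

**Theorem 14.** *Let $G_0$ be a Schur stable, minimal SISO plant of order $n\ge1$. There is $\epsilon_0>0$, depending only on $G_0$, with the following property. Fix an experiment satisfying Assumption 4, recent data of length $T_{\rm ini}\ge n$, and a bound $\epsilon$ with $\epsilon_*<\epsilon\le\epsilon_0$. Then there is $T^*$ such that, for all $T_d,T_e\ge T^*$, some reference $r$ has the following properties for all $Q>0$ and $R\ge0$.*

1. *The set $\mathcal K=\{(u,\gamma):J(u)\le\gamma\}$ of Problem P2 has no LMI representation.*
2. *For every $k$ there is $\Delta_k>0$ such that no set $\mathcal K'$ with $\mathcal K+(0,\Delta_k)\subseteq\mathcal K'\subseteq\mathcal K$ has an LMI representation of size $k$.*

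*Proof.* Take the template $f$ of Lemma 11, and take $\Lambda$ and $\mathcal U$ from Lemma 10. Choose $\epsilon_0\le\epsilon_1$ so that Lemma 12 applies to all $0<\mu\le\sqrt{\epsilon_0}$. These choices depend only on $G_0$.

For $\mu=\sqrt{\epsilon-\epsilon_*}$, Lemma 12 gives
$$(\psi_\xi+\mathcal T_{\pi_\xi})(\theta(\mu v))=\Lambda|P|^2+f_1,\qquad f_1\in\mathcal U.$$
Take $\chi$ from Lemma 13. Fix $\beta$ so large that $2\beta^2\mu^2\ge\Lambda$ and $f_2=f_1-\beta^{-2}\chi(\theta(\mu v),\xi)\in\mathcal U$.

Take $r$, $u(\xi)$ and $\gamma(\xi)$ from Lemma 13, and add $2\beta^2\mu^2$ to $\gamma(\xi)$. On $M$, equation (3) gives $\mu^2-E(\theta(\mu v))=\mu^2|x|^2$. By Lemma 5 and (12), as $T_d,T_e\to\infty$,
$$\gamma(\xi)-|G_{\theta_{T_d}(m)}u(\xi)-r|^2\ \to\ 2\beta^2\mu^2|x|^2+\Lambda|P|^2+f_2=\eta^\top W\eta+f_2$$
smoothly, where $W\succeq\Lambda I$. The left side therefore lies in $\eta^\top W\eta+\mathcal U$ for all $T_d,T_e\ge T^*$, for some $T^*$.

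Fix such $T_d$ and $T_e$. Since $\mathcal U$ is open, for large $\nu$ the same holds for
$$S(m,\xi)=\gamma(\xi)-|G_{\theta_{T_d}(m)}u(\xi)+\nu^{-1}y_{\rm free}(m)-r|^2.$$
Lemma 10 gives a parameter $\xi^*$ at which $S$ and its $\xi$-derivatives form a cusp.

Now use the reference $\nu r$ in P2, and put $u_0=\nu u(\xi^*)$ and $\gamma_0=Q\nu^2\gamma(\xi^*)+R|u_0|^2$. By (4),
$$\gamma_0-F(\cdot,u_0)=Q\nu^2S(\cdot,\xi^*).$$
By the chain rule, each $\partial_{\xi_i}S(\cdot,\xi^*)$ lies in the span of $1$ and the $\partial_{u_j}F(\cdot,u_0)$. Lemma 8 proves the second claim, and $\mathcal K'=\mathcal K$ gives the first. ∎

**Remark 15.** The horizon can be fixed at $T^*$ while $T_d\to\infty$. The historical input is then eventually persistently exciting of order $T_{\rm ini}+T_e+n$, as Xu et al. (2021a) require. More data at the same bound $\epsilon$ do not restore exactness.

**Remark 16.** For these instances, no LMI in $(u,\gamma)$ and auxiliary variables returns the optimal value under all added box constraints on $u$. Degenerate boxes would force $\inf\gamma=J(u)$ for every $u$. Adding a nonnegative slack to $\gamma$ would then contradict the second claim.

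**Remark 17.** The obstruction needs uncertain poles. Suppose that the characteristic polynomial is known. Let $\zeta$ collect $b$ and the two initial states in observer form. Then $(\bar w,w)=Z[1;\zeta]$ and $y-r=Y(u)[1;\zeta]$, with $Z$ constant and $Y$ affine in $u$. If (2) is strictly feasible, the S-lemma and Schur complement argument of Xu et al. (2021a) carries over. With $e=(1,0,\dots,0)^\top$, it shows that $J(u)\le\gamma$ if and only if, for some $\alpha\ge0$ and $\gamma'\le\gamma-R|u|^2$,
$$\begin{bmatrix}(\gamma'-\alpha\epsilon T_d)ee^\top+\alpha Z^\top Z&Y(u)^\top\\ Y(u)&Q^{-1}I\end{bmatrix}\succeq0.$$

## 5. Conclusion

The exact LMI description of worst-case tracking extends to noisy historical outputs when the poles are known. When they are unknown, it fails for every stable minimal SISO plant of positive order, under the conditions of Theorem 14 and for a suitable reference.

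The theorem concerns LMIs that are affine in the input and the cost bound. It does not assert computational hardness, and it does not exclude convergent LMI hierarchies. The reference is constructed from the data, and we give no explicit values for $T^*$ or $\Delta_k$. The case $r=0$, unstable plants, and the rate at which conservatism can decrease with LMI size are not settled here.
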